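# An elementary proof of the inversion-error bound for function tensor cross interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function tensor cross interpolation, introduced by Shin, Sweke and Eisert, learns a quantum function by compressing its values on a random grid and then inverting one trigonometric design matrix per tensor leg. Their main theorem bounds the error caused by this inversion. Its proof imports the matrix Chernoff inequality and the Montgomery–Vaughan form of Hilbert's inequality. We give a short, self-contained proof with the same constants and neither import. Concentration follows from a scalar differential inequality, because each sample contributes a rank-one matrix. The sharp bound on the mean follows from diagonal dominance, once the sampling interval is weighted by a window with parabolic ends.

## I. Introduction

A classical surrogate predicts the output of a parametrized quantum device without further access to the device [1]. When the parameters enter as rotation angles, the output is a trigonometric polynomial whose frequencies are known in advance [2]. Building a surrogate then amounts to recovering coefficients from function values, and the stability of this recovery decides whether the surrogate can be trusted.

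Shin, Sweke and Eisert [3] have proposed *function tensor cross interpolation* (FTCI) for this task. The algorithm approximates the tensor of function values on a random product grid and converts it into a coefficient tensor by local pseudoinverses. Theorem 1 of Ref. [3] shows that this conversion is stable under logarithmic oversampling. Two substantial results carry its proof:

1. **The matrix Chernoff inequality**, quoted from Ref. [4], where it is derived from Lieb's concavity theorem [5].
2. **The generalized Hilbert inequality** of Montgomery and Vaughan [6], with its sharp constant.

The constants of both results appear in the theorem, so cruder estimates cannot simply take their place. This raises a question.

> *Can the inversion-error bound be proved from scratch, by elementary calculus, with no loss in its constants?*

We show that it can. We keep the division into a mean and a fluctuation used in Ref. [3] and settle each part by a short computation. For the fluctuation, we run the iteration of Ahlswede and Winter [7], with the scalar inequality $g'\ge -g$ in place of a general trace inequality. For the mean, we return to Ingham's window method [8] and exhibit a window for which it gives the sharp constant. This window is the main new ingredient.

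Section II fixes the setting and states the theorem. Section III contains the entire proof and relies on none of the references. We compare the argument with earlier ones in Section IV and conclude in Section V. Appendix A, which the proof does not use, explains why the sharp constant is needed.

## II. Trigonometric dictionaries and their inversion error

We first recall the objects of Ref. [3]. For each leg $k\in[L]$, we are given distinct positive frequencies $\omega^{(k)}_1,\dots,\omega^{(k)}_{D^{(k)}}$ and the *function dictionary*

$$
v^{(k)}(t):=\frac{1}{\sqrt{D^{(k)}+1}}\Big(1,\ \cos\omega^{(k)}_1t,\ \sin\omega^{(k)}_1t,\ \dots,\ \cos\omega^{(k)}_{D^{(k)}}t,\ \sin\omega^{(k)}_{D^{(k)}}t\Big)^{\!\top}. \tag{1}
$$

This is a unit vector for every $t$. Given auxiliary points $a^{(k)}_1,\dots,a^{(k)}_{M^{(k)}}$, the *design matrix* $V^{(k)}$ has the columns $v^{(k)}(a^{(k)}_j)$.

We regard tensors as row vectors with Euclidean norm $\|\cdot\|_2$. A coefficient tensor $\mathbf C$ determines the tensor $\mathbf F$ of function values on the grid. From an approximation $\tilde{\mathbf F}$ of $\mathbf F$, FTCI computes an estimate $\tilde{\mathbf C}$. These tensors are related by

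$$
\mathbf F=\mathbf C\cdot\bigotimes_{k=1}^L V^{(k)},\qquad \tilde{\mathbf C}=\tilde{\mathbf F}\cdot\bigotimes_{k=1}^L \big(V^{(k)}\big)^+, \tag{2}
$$

where $+$ denotes the Moore–Penrose pseudoinverse.

**Theorem 1** (Inversion-error bound; Theorem 1 of Ref. [3]). *For each $k\in[L]$, suppose that*

$$
0<\gamma^{(k)}\le\min\Big\{\min_j\omega^{(k)}_j,\ \min_{i\ne j}\big|\omega^{(k)}_i-\omega^{(k)}_j\big|\Big\},\qquad P^{(k)}>\frac{2\pi}{\gamma^{(k)}},
$$

*and draw $a^{(k)}_1,\dots,a^{(k)}_{M^{(k)}}$ independently and uniformly from $[0,P^{(k)}]$. Put*

$$
M_{\min}:=\min_kM^{(k)},\qquad D_{\max}:=\max_kD^{(k)},\qquad C_{\max}:=\max_k\frac{2P^{(k)}}{P^{(k)}-2\pi/\gamma^{(k)}}.
$$

*Let $\varepsilon,\delta\in(0,1)$, and assume that*

$$
M_{\min}\ge\frac{2C_{\max}(D_{\max}+1)}{\varepsilon^2}\Big(\log(2D_{\max}+1)+\log\frac L\delta\Big). \tag{3}
$$

*Then, with probability at least $1-\delta$, all $\mathbf C$ and $\tilde{\mathbf F}$ satisfy*

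$$
\|\mathbf C-\tilde{\mathbf C}\|_2\le\left(\frac{C_{\max}}{1-\varepsilon}\,\frac{D_{\max}+1}{M_{\min}}\right)^{L/2}\|\mathbf F-\tilde{\mathbf F}\|_2. \tag{4}
$$

Three remarks relate this statement to the original.

1. **Parameters**: Ref. [3] takes $\varepsilon\in(0,\sqrt3-1]$, which makes the prefactor in Eq. (4) at most one. The inequality does not need this restriction. The frequencies are positive there too, being nonzero absolute differences of eigenvalues.

2. **Adaptivity**: The good event depends only on the auxiliary points. Hence $\tilde{\mathbf F}$ may depend on these points and on measurement noise in any way.

3. **Normalization**: One display in Ref. [3] prints the factor $(D^{(k)}+1)^{-1/2}$ both in the dictionary and in front of the design matrix. We include it once, as do Algorithm 2 and the proof in Appendix C of that work. This is the normalization under which the entries of $\mathbf F$ are function values.

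## III. Error analysis

The Gram matrix $V^{(k)}V^{(k)\top}$ is a sum of independent rank-one projectors, and we have to bound its smallest eigenvalue from below. We treat the fluctuation first and the mean second.

### A. Adding one sample at a time

**Lemma 1** (Lower tail for random unit vectors). *Let $v_1,\dots,v_M$ be independent random unit vectors in $\mathbb R^N$ with $\mathbb E[v_jv_j^\top]\succeq\mu I$ for all $j$, where $\mu>0$. Write $S_j:=\sum_{i\le j}v_iv_i^\top$. Then, for $\varepsilon\in(0,1)$,*

$$
\mathbb P\big\{\lambda_{\min}(S_M)\le(1-\varepsilon)\mu M\big\}\le Ne^{-\varepsilon^2\mu M/2}. \tag{5}
$$

*Proof.* Fix a real symmetric matrix $H$ and a unit vector $v$. Set $\rho_s:=e^{H-svv^\top}$ and $g(s):=v^\top\rho_sv>0$. Integrating the $u$-derivative of $e^{uB}e^{(1-u)A}$ gives Duhamel's formula $e^B-e^A=\int_0^1e^{uB}(B-A)e^{(1-u)A}du$. Hence $\frac{d}{ds}\rho_s=-\int_0^1\rho_s^{u}\,vv^\top\rho_s^{1-u}\,du$, and so

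$$
\frac{d}{ds}\operatorname{Tr}\rho_s=-g(s),\qquad g'(s)=-\int_0^1\big(v^\top\rho_s^{u}v\big)\big(v^\top\rho_s^{1-u}v\big)\,du .
$$

In an eigenbasis of $\rho_s$, concavity of $x\mapsto x^u$ shows that $v^\top\rho_s^uv\le g(s)^u$ for $u\in[0,1]$. Thus $g'\ge-g$, which gives $g(s)\ge e^{-s}g(0)\ge(1-s)g(0)$ for $s\ge0$. Integrating over $[0,\varepsilon]$, we obtain

$$
\operatorname{Tr}e^{H-\varepsilon vv^\top}\le\operatorname{Tr}e^H-\eta\,v^\top e^Hv,\qquad\eta:=\varepsilon-\varepsilon^2/2. \tag{6}
$$

Now take $H=-\varepsilon S_{j-1}$ and $v=v_j$. The average of $v_j^\top e^Hv_j$ over $v_j$ is at least $\mu\operatorname{Tr}e^H$. Each sample therefore multiplies the expected trace by at most $1-\eta\mu\le e^{-\eta\mu}$, and

$$
\mathbb E\operatorname{Tr}e^{-\varepsilon S_M}\le Ne^{-\eta\mu M}.
$$

On the event in Eq. (5), this trace is at least $e^{-\varepsilon(1-\varepsilon)\mu M}$. Since $\eta-\varepsilon(1-\varepsilon)=\varepsilon^2/2$, Markov's inequality gives the claim. ∎

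### B. A key trick: A window with parabolic ends

On an interval, the overlap of two exponentials decays only like the inverse of their frequency difference, which is not summable. Rounding off the ends of the interval makes the decay quadratic. If we round them off with parabolas of width $2\pi/\gamma$, the triangle inequality already gives the sharp constant.

**Lemma 2** (Mean square of separated exponentials). *Let $f(t)=\sum_{j=1}^Nc_je^{i\nu_jt}$, with $c\in\mathbb C^N$ and real frequencies satisfying $\nu_{j+1}-\nu_j\ge\gamma>0$. Then, for $P>2\pi/\gamma$,*

$$
\int_0^P|f(t)|^2dt\ge\Big(P-\frac{2\pi}\gamma\Big)\|c\|_2^2. \tag{7}
$$

*Proof.* After rescaling $t$, we may assume that $\gamma=\pi$ and $P>2$. With $y_+:=\max\{y,0\}$, define

$$
w(t):=1-\tfrac14(2-t)_+^2-\tfrac14(t-P+2)_+^2,\qquad\hat w(x):=\int_0^Pw(t)e^{ixt}dt. \tag{8}
$$

Then $w\le1$ and $\hat w(0)=P-\frac43$. The function $w$ is continuously differentiable, with $w(0)=w(P)=0$ and $w'(0)=-w'(P)=1$. Almost everywhere on $[0,P]$, we have $w''=-\frac12(\mathbf 1_{[0,2]}+\mathbf 1_{[P-2,P]})$, whether or not these two intervals overlap. For $x\ne0$, two integrations by parts give

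$$
x^2\hat w(x)=\frac{\sin x}{x}\big(e^{ix}+e^{i(P-1)x}\big)-\big(1+e^{iPx}\big).
$$

If $x\ge\pi n$ for an integer $n\ge1$, then $|\sin x|\le x-\pi n$, and therefore

$$
|\hat w(\pm x)|\le\frac2{x^2}\Big(1+\frac{x-\pi n}{\pi n}\Big)=\frac{2}{\pi nx}\le\frac2{\pi^2n^2}. \tag{9}
$$

For $j\ne l$, this applies to $x=|\nu_j-\nu_l|$ with $n=|j-l|$. For fixed $j$, each value of $n$ occurs at most twice. Using $|c_jc_l|\le\frac12(|c_j|^2+|c_l|^2)$ and $\sum_{n\ge1}n^{-2}=\pi^2/6$, we conclude that

$$
\int_0^P|f|^2\ge\int_0^Pw|f|^2=\sum_{j,l}c_j\overline{c_l}\,\hat w(\nu_j-\nu_l)\ge\Big(P-\frac43-\sum_{n\ge1}\frac4{\pi^2n^2}\Big)\|c\|_2^2=(P-2)\|c\|_2^2 .
$$

This is Eq. (7) for $\gamma=\pi$. ∎

### C. Proof of Theorem 1

Set $\mu:=1/\big(C_{\max}(D_{\max}+1)\big)$. Fix a leg $k$ and suppress its superscript.

For a real vector $b=(b_0,b_1,b_1',\dots,b_D,b_D')^\top$, the function $\sqrt{D+1}\;b^\top v(t)$ is an exponential sum with the $\gamma$-separated frequencies $0,\pm\omega_1,\dots,\pm\omega_D$. Its coefficients are $b_0$ and $(b_j\mp ib_j')/2$, and their squared moduli add up to at least $\|b\|_2^2/2$. For $a$ uniform on $[0,P]$, Lemma 2 gives

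$$
\mathbb E\big[(b^\top v(a))^2\big]\ge\frac{P-2\pi/\gamma}{2P(D+1)}\,\|b\|_2^2\ge\mu\|b\|_2^2. \tag{10}
$$

So Lemma 1 applies to the columns of $V$. Together with Eq. (3), it shows that

$$
\lambda_{\min}(VV^\top)>(1-\varepsilon)\mu M_{\min} \tag{11}
$$

fails with probability at most $(2D_{\max}+1)e^{-\varepsilon^2\mu M_{\min}/2}\le\delta/L$.

With probability at least $1-\delta$, Eq. (11) therefore holds on all $L$ legs. In that case, each design matrix satisfies $VV^+=I$ and $\|V^+\|\le((1-\varepsilon)\mu M_{\min})^{-1/2}$ in spectral norm. The spectral norm is multiplicative under tensor products, so Eq. (2) yields

$$
\|\mathbf C-\tilde{\mathbf C}\|_2=\Big\|(\mathbf F-\tilde{\mathbf F})\cdot\bigotimes_{k=1}^L\big(V^{(k)}\big)^+\Big\|_2\le\big((1-\varepsilon)\mu M_{\min}\big)^{-L/2}\,\|\mathbf F-\tilde{\mathbf F}\|_2 .
$$

This is Eq. (4). ∎

## IV. Comparison to existing methods

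The statements of both lemmas are known, and the assembly in Section III C follows Ref. [3]. Matrix Chernoff bounds were applied to random design matrices earlier, for instance by Cohen, Davenport and Leviatan [9]. The simplification lies in the two steps that Ref. [3] leaves to the literature, which we now discuss in turn.

### A. Trace-inequality based concentration

The result quoted in Ref. [3] is Remark 5.3 of Tropp [4], which rests on Lieb's concavity theorem [5]. For identically distributed samples, the lighter route of Ahlswede and Winter [7] is enough. It needs the Golden–Thompson inequality, whose usual proof combines the Lie product formula with a trace inequality for powers of matrix products. Oliveira's elementary treatment of rank-one sums [10] also uses Golden–Thompson.

The potential $\operatorname{Tr}e^{-\varepsilon S_j}$ and the iteration over samples in Lemma 1 are those of Ref. [7]. Equation (6) is a weak form of the rank-one case of Golden–Thompson, so we claim no novelty for the inequality itself. The saving comes from the fact that, in rank one, the integrand in $g'$ factors into two scalars, and scalar concavity finishes the argument. Comparing a Duhamel integral with an ordinary expectation is a familiar device in statistical mechanics [11]. Derivatives of the trace exponential along a line also drive Tropp's comparison theorems [12], where they are controlled by Stahl's theorem.

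### B. Hilbert-inequality and window based mean values

Lemma 2 is the lower half of the mean-value theorem of Montgomery and Vaughan [6]. We know of two earlier routes to its constant.

The first bounds the norm of the skew-symmetric matrix with off-diagonal entries $1/(\nu_j-\nu_l)$. It passes to an extremal eigenvector, expands a square by partial fractions and cancels the cross terms using the eigenvalue equation. The most compact version we know is due to Preissmann and Lévêque (Lemma 5 and Corollary 2 of Ref. [13]). The second uses Selberg's band-limited minorant of an interval, which is built from Beurling's extremal entire function [14, 15]. Our proof needs neither an eigenvector identity nor an extremal function, and it bounds every off-diagonal term by its absolute value.

Inserting a window and invoking diagonal dominance is Ingham's idea [8]; see Ref. [16] for a survey of his inequalities. Trapezoidal weights play a similar role in classical proofs of the large sieve [14]. These choices lose in the constant. For example, Ingham's window $\sin(\pi t/P)$ has integral $2P/\pi$, so it cannot give Eq. (7) for large $P$. The window in Eq. (8) spends two thirds of the allowed loss $2\pi/\gamma$ on the diagonal and one third off it. We are not aware of an earlier use of this window for the sharp inequality.

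## V. Discussion and outlook

We have derived the inversion-error bound of Ref. [3], with all of its constants, from one differential inequality and one piecewise quadratic window. Like the original theorem, the result concerns the inversion step. The interpolation error $\|\mathbf F-\tilde{\mathbf F}\|_2$ has to be controlled separately.

The trigonometric form of the dictionaries enters only through Eq. (10). The same proof therefore covers any unit-norm dictionary whose second-moment matrix has a known positive lower bound. It would be interesting to find equally simple windows for dictionaries that depend on several control parameters at once.

## Appendix A: The constant in the mean cannot be relaxed

We first note that Theorem 1 implies Eq. (10) in return. Take $L=1$. Since $\mathbf C$ and $\tilde{\mathbf F}$ are arbitrary, Eq. (4) says that $\lambda_{\min}(VV^\top/M)\ge(1-\varepsilon)\mu$. As $M\to\infty$, the matrix $VV^\top/M$ converges almost surely to $\mathbb E[v(a)v(a)^\top]$. Letting $\varepsilon\to0$ afterwards gives Eq. (10). Any proof of the full theorem must therefore reach the constant $P-2\pi/\gamma$.

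A standard periodic example shows that $2\pi$ cannot be replaced here by a smaller number. Let $\omega_j=j$, $\gamma=1$ and $P=2\pi m-\zeta$, with an integer $m\ge2$ and $0<\zeta<2\pi$. Choose a nonzero, continuous, real, $2\pi$-periodic function $h$ of mean zero that vanishes on $[0,2\pi-\zeta]$. If $b$ is its sequence of cosine and sine coefficients, Parseval's identity gives

$$
\int_0^Ph^2=(m-1)\int_0^{2\pi}h^2=(m-1)\pi\|b\|_2^2=\frac{P-2\pi+\zeta}{2}\,\|b\|_2^2 .
$$

The Fourier partial sums of $h$ converge to $h$ in $L^2[0,P]$. Taking $\zeta$ small and then the degree $D$ large brings the ratio of the two sides of the first inequality in Eq. (10) arbitrarily close to one.

## References

[1] F. J. Schreiber, J. Eisert, and J. J. Meyer, Classical surrogates for quantum learning models, Phys. Rev. Lett. **131**, 100803 (2023).

[2] M. Schuld, R. Sweke, and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A **103**, 032430 (2021).

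[3] S. Shin, R. Sweke, and J. Eisert, Learning quantum functions using tensor cross interpolation, arXiv:2611.35116 (2026).

[4] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. **12**, 389 (2012).

[5] E. H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, Adv. Math. **11**, 267 (1973).

[6] H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, J. London Math. Soc. (2) **8**, 73 (1974).

[7] R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inf. Theory **48**, 569 (2002).

[8] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z. **41**, 367 (1936).

[9] A. Cohen, M. A. Davenport, and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. **13**, 819 (2013).

[10] R. I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, Electron. Commun. Probab. **15**, 203 (2010).

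[11] F. J. Dyson, E. H. Lieb, and B. Simon, Phase transitions in quantum spin systems with isotropic and nonisotropic interactions, J. Stat. Phys. **18**, 335 (1978).

[12] J. A. Tropp, Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix, arXiv:2501.16578 (2025); Comparison theorems for the extreme eigenvalues of a random symmetric matrix, arXiv:2603.04365 (2026).

[13] E. Preissmann and O. Lévêque, On generalized weighted Hilbert matrices, Pacific J. Math. **265**, 199 (2013). Numbering as in arXiv:1303.1085.

[14] H. L. Montgomery, The analytic principle of the large sieve, Bull. Amer. Math. Soc. **84**, 547 (1978).

[15] J. D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. (N.S.) **12**, 183 (1985).

[16] P. Jaming and C. Saba, From Ingham to Nazarov's inequality: a survey on some trigonometric inequalities, arXiv:2311.17714 (2023).
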